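# Descent for equity location with squared Euclidean distances can search almost every bisector

Claude

*Autonomous unpublished manuscript*

## Abstract

An equitable site for a facility serving $n$ weighted residences can be found by minimizing the sum of absolute differences between their squared distances to the facility. Ohsawa, Ozaki and Plastria proposed a descent by exact line searches along perpendicular bisectors. They left open whether its worst case is better than searching all $m=n(n-1)/2$ bisectors. We show that it is not, even in the leading constant. For every $n\ge 9$ we construct weighted residences, a square region and a starting bisector from which the descent searches at least $m-4n$ bisectors, whatever rule selects the next one. This example uses very large numbers, but $n^2/4-O(n)$ searches can be forced with equal weights and integer coordinates of size at most $n^{10}$. We also determine, up to an additive $O(n)$, the worst-case expected number of searches when the descent starts from the best of $s$ random bisectors, in a square meeting all bisectors.

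*Subject classification:* Facilities: continuous equity location. Analysis of algorithms: lower bounds

*Area of review:* Optimization

## 1 Introduction

Location models express equity through many measures of inequality among facility-inhabitant distances: see Marsh and Schilling (1994). Few of them are easy to minimize in the plane. Ohsawa et al. (2008) observed that the sum of absolute differences of *squared* Euclidean distances is an exception. It is convex, and it is linear on each cell formed by the perpendicular bisectors of the $n$ residences.

Along one bisector the minimum is a weighted median, computable in $O(n^2)$ time. Searching all $m=\binom n2$ bisectors therefore takes $O(n^4)$ time. In their Section 2.1, Ohsawa et al. suggest passing instead from each line minimum to another bisector through it along which the objective decreases. They expect this descent to be much faster in practice, and leave open whether it has a better worst case. The present paper answers that question.

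The same iteration is classical in least absolute deviations line fitting. It goes back to Edgeworth (1888) and underlies the methods of Barrodale and Roberts (1973) and Wesolowsky (1981): see Volz et al. (2025) for a recent account. Our examples follow the tradition of Klee and Minty (1972), who made the simplex method visit every vertex of a deformed cube. The situation here differs in several respects.

First, the lines cannot be chosen freely. All $m$ bisectors and their weights depend on only $3n$ numbers. Placing each line with its own pair of residences would give only a linear lower bound. So would walking around one cell, because a cell has at most $n-1$ sides: see Černý et al. (2019). To our knowledge, no superlinear lower bound was available. We force $m-4n$ searches in a square region from a suitable start (Proposition 7), while no run in a square makes more than $m+4$.

Second, the bound holds for every selection rule, including randomized rules and rules that look ahead. At each vertex of our path, only one bisector offers a decrease.

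Third, the quadratic order does not depend on unequal weights or on the very large numbers used in the main example. With equal weights and integer coordinates of $O(\log n)$ bits, about half of all bisectors can still be forced (Proposition 8).

Finally, a random start helps only to a limited extent. In a square meeting all bisectors, starting from the best of $s$ random bisectors takes $s+m/(s+1)+O(n)$ expected searches in the worst case. The best choice of $s$ gives $\Theta(n)$ (Proposition 9).

Section 2 states the procedure and gives a local condition that forces its path. Section 3 constructs the two populations and treats random starts. Section 4 discusses the scope of the results.

## 2 Descent along Bisectors

### 2.1 Formulation

Let $\mathbf p_0,\dots,\mathbf p_{n-1}$ be distinct residences with weights $\omega_i>0$. Let the feasible region $\Omega$ be a convex polygon with $|\partial\Omega|$ sides. Define

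$$h_{ij}(\mathbf x)\equiv\tfrac12\left(\|\mathbf x-\mathbf p_i\|^2-\|\mathbf x-\mathbf p_j\|^2\right),\qquad F(\mathbf x)\equiv\sum_{i<j}\omega_i\omega_j|h_{ij}(\mathbf x)|. \tag{1}$$

Up to a positive factor, $F$ is the equity objective of Ohsawa et al. (2008). The function $h_{ij}$ is affine, has gradient $\mathbf p_j-\mathbf p_i$, and vanishes on the bisector of the pair $(i,j)$. Bisectors are counted by pairs. A *search* of a line finds a minimizer of $F$ on its intersection with $\Omega$.

**Algorithm 1**

**Step 1.** Search a starting bisector.

**Step 2.** Select a bisector or a side of $\Omega$ through the current point, along which $F$ strictly decreases within $\Omega$. If there is none, stop.

**Step 3.** Search the selected line, move to the minimizer found, and return to Step 2.

The upper bound is elementary.

**Proposition 1** *Algorithm 1 makes at most $m+|\partial\Omega|$ searches.*

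**Proof** Once a line has been searched, the current value of $F$ is at most its minimum on that line. Hence the line is never selected again. ∎

### 2.2 Forced chains

Call distinct bisectors $L_0,\dots,L_r$ a *forced chain* if, for every $t<r$, the function $F$ has a unique minimizer $\mathbf v_t$ on $L_t$, and the bisectors through $\mathbf v_t$ are exactly $L_t$ and $L_{t+1}$.

**Proposition 2** *Suppose that $\Omega$ contains the points $\mathbf v_0,\dots,\mathbf v_{r-1}$ of a forced chain in its interior. Then $F(\mathbf v_0)>\dots>F(\mathbf v_{r-1})$, and every run of Algorithm 1 started on $L_t$ searches $L_t,\dots,L_{r-1}$.*

**Proof** Let $t\le r-2$. The line $L_{t+2}$ contains $\mathbf v_{t+1}$ but not $\mathbf v_t$. So $\mathbf v_t$ is not the minimizer on $L_{t+1}$, and by convexity $F$ decreases from $\mathbf v_t$ along $L_{t+1}$. The only other line through $\mathbf v_t$ is $L_t$, which offers no decrease. ∎

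We need a certificate for line minima that survives perturbation. Write $(f)_+\equiv\max\{f,0\}$, and consider a function

$$\Phi=f_0+\sum_{t\ge1}(f_t)_+$$

with finitely many affine $f_t$. Suppose that the lines $f_a=0$ and $f_c=0$ cross at a single point $\mathbf v$. Let $\partial$ denote differentiation along the first line, oriented so that $\partial f_c>0$. We say that $f_a$ *leads to* $f_c$ if

$$D<0<D+\partial f_c,\qquad\text{where } D\equiv\partial f_0+\sum_{t\ge1,\ t\ne a,c}\theta_t\,\partial f_t, \tag{2}$$

for every admissible choice of $\theta_t\in\{0,1\}$. A choice is admissible if $\theta_t=1$ whenever $f_t(\mathbf v)>0$ and $\theta_t=0$ whenever $f_t(\mathbf v)<0$.

This relation is unaffected by rescaling the coordinates. A term with $f_t(\mathbf v)\neq0$ is affine near $\mathbf v$ and may be absorbed into $f_0$.

**Proposition 3** *If $f_a$ leads to $f_c$, then their crossing point is the unique minimizer of $\Phi$ on the line $f_a=0$. The relation persists under sufficiently small changes of the coefficients of all the $f_t$.*

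**Proof** Along the line, the left derivative of $\Phi$ at $\mathbf v$ has the form $D$ and the right derivative has the form $D+\partial f_c$, each for some admissible choice. Convexity gives the first claim.

The crossing point and the derivatives depend continuously on the coefficients. Nonzero values $f_t(\mathbf v)$ keep their signs under small changes, so no new choice becomes admissible. The finitely many strict inequalities (2) therefore persist. ∎

At the cost of one residence, the affine part of the objective may be chosen freely.

**Proposition 4** *Let $\Phi=f_0+\sum_{i<j}(\omega_i\omega_jh_{ij})_+$ be formed from $n-1$ weighted residences and an arbitrary affine $f_0$. Consider a sequence of distinct pairs in which consecutive pairs are disjoint and the term of each pair leads to the term of the next. Then there are $n$ weighted residences for which the bisectors of these pairs form a forced chain.*

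**Proof** Since $|h|=2(h)_+-h$, the function $F/2$ of the given residences differs from $\Phi$ only in its affine part. Add a residence $\mathbf z$ of weight $\omega$, farther than all the others from each crossing point of the sequence. Near these points it adds to $F/2$ an affine function with gradient

$$\frac{\omega}{2}\sum_i\omega_i(\mathbf p_i-\mathbf z).$$

Placing $\mathbf z$ far along a suitable ray from the centroid, and then choosing $\omega$, produces any nonzero gradient. The zero gradient can be approximated as closely as Proposition 3 requires. Hence all the relations can be made to hold for $F/2$.

It remains to remove third bisectors from the crossing points. Take two disjoint pairs and any third pair. If their bisectors share a point, the determinant of their three affine equations vanishes.

This determinant is a nonzero polynomial in the residence coordinates. To see this, put the first pair at distance 1 from the origin and the second at distance 2, with nonparallel chords. Put the other residences at distances $3,4,\dots$. The first two bisectors then meet only at the origin, which the third misses.

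An arbitrarily small perturbation thus makes all these determinants nonzero, and Proposition 3 completes the proof. ∎

Disjointness matters because the bisectors of $(i,j)$ and $(i,j')$ meet on the bisector of $(j,j')$, which could offer a shortcut.

## 3 Worst-Case Populations

### 3.1 Weighted residences

#### 3.1.1 Construction

Write $\mathbf x=(X,Y)$. The residences come in groups of three, and the path zigzags across the $X$-axis in stages. During one stage, the members of one group take turns being paired with later residences, and the zigzag widens. The path then returns towards the axis and starts again with the next group.

Fix $n\ge9$. Put $u\equiv n-2$, $\sigma_i\equiv(-1)^i$, and let $g(i)\equiv\lfloor i/3\rfloor$ be the group of $i$. We use a large parameter $Q$ and a small parameter $\epsilon>0$, which is chosen after $Q$. Throughout Section 3.1, the symbols $O$, $o$ and $\sim$ refer to $Q\to\infty$ with $n$ fixed.

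For $0\le i\le u$ set

$$a_i\equiv Q^{2i+6g(i)},\qquad y_i\equiv\sigma_iQ^{3i}a_i,\qquad \mathbf p_i\equiv\left(-\epsilon^{g(i)+1}a_i,\ y_i\right).$$

Take $\omega_i\equiv1/a_i$ for $i<u$, and define $\omega_u$ by the balance condition

$$\sum_{i=0}^u\omega_iy_i=0. \tag{3}$$

Then $\omega_iy_i=\sigma_iQ^{3i}$ for $i<u$, and $\omega_u\sim Q^{-3}/a_u$ is positive. The weights decrease with $i$, and $|y_{i+1}|\ge Q^5|y_i|$.

For $i<j$ put $W_{ij}\equiv\omega_i\omega_j|y_j-y_i|$ and $c_{ij}\equiv|y_i+y_j|/2$. We have

$$W_{ij}=\omega_i\,Q^{3\min\{j,\,u-1\}}\left(1+O(Q^{-3})\right). \tag{4}$$

Proposition 4 will be applied to

$$\Phi\equiv\sum_{i<j}(\omega_i\omega_jh_{ij})_+-\sum_{g(i)<g(j)}\omega_i\omega_jh_{ij}, \tag{5}$$

where all indices lie between $0$ and $u$.

There is one *stage* for each multiple $b$ of 3 with $0\le b\le u-5$. In stage $b$, a pair $(i,j)$ with $b\le i<j$ is called

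- *internal* if $j\le b+2$,
- *active* if $i\le b+2<j$,
- *late* if $i\ge b+3$.

Give the active pair $(i,j)$ the *label* $k=3j-2i$. Labels are distinct, because $i$ runs through the three residues modulo 3, and $k$ has the parity of $j$. Every integer from $b+9$ to $3u-2b-5$ is the label of an active pair with $j<u$. The first of these pairs is $(b,b+3)$ and the last is $(b+1,u-1)$.

Define the sequence $\mathcal S$ by taking the stages in increasing order. In stage $b$, list the pairs with labels

$$b+9,\ b+10,\ \dots,\ 3u-2b-5,$$

and then the pair $(b,u)$.

#### 3.1.2 Localization of the crossing points

Fix a stage $b$, substitute $X=T/\epsilon^{g(b)+1}$, and let $\epsilon\to0$. Consider a compact subset of the halfplane $T>0$.

If $i<b$ and $j>i$, then on this set $h_{ij}\to+\infty$ when $g(j)>g(i)$, and $h_{ij}\to-\infty$ when $g(j)=g(i)$. In both cases the total contribution of the pair to (5) is eventually zero there.

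For $b\le i<j$, the coefficients of $h_{ij}$ converge to those of $\rho_i-\rho_j$, where

$$\rho_i\equiv\begin{cases}a_iT-y_iY+y_i^2/2,& b\le i\le b+2,\\ -y_iY+y_i^2/2,& i\ge b+3.\end{cases}$$

Put $f_{ij}\equiv\omega_i\omega_j(\rho_i-\rho_j)$. Then

$$f_{ij}=\begin{cases}\omega_jT+W_{ij}(\sigma_jY-c_{ij})&\text{for an active pair},\\ W_{ij}(\sigma_jY-c_{ij})&\text{for a late pair}.\end{cases} \tag{6}$$

For the active pair $(i,j)$ with label $k$ we also write $f_k$, $W_k$ and $j(k)=j$. Since $\omega_i=Q^{-2i-2b}$, equation (4) gives $W_k\sim Q^{k-2b}$ whenever $j(k)<u$.

Up to a constant, the limit of (5) is

$$\Phi_b=\sum_{b\le i<j}(f_{ij})_+-T\sum_{k}\omega_{j(k)}+B_bY,\qquad B_b\equiv-\sum_{i\ge b,\ g(i)<g(j)}\omega_i\omega_j(y_j-y_i), \tag{7}$$

where $k$ runs over all labels. Using $(f)_+=f+(-f)_+$, we obtain a second form, again up to a constant:

$$\Phi_b=\sum_k(-f_k)_++\sum_{\text{internal or late}}(f_{ij})_++B_{b+3}Y. \tag{8}$$

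To estimate $B_b$, consider a group $\{\beta,\beta+1,\beta+2\}$ with $\beta\ge b$. It contributes only if $\beta+3\le u$. By (3), its contribution is then

$$\Big(\sum_{i=\beta}^{\beta+2}\omega_i\Big)\Big(\sum_{j\le\beta+2}\omega_jy_j\Big)+\Big(\sum_{i=\beta}^{\beta+2}\omega_iy_i\Big)\Big(\sum_{j\ge\beta+3}\omega_j\Big).$$

Since $\omega_\beta=Q^{-4\beta}$, the first product is asymptotic to $\sigma_\beta Q^{6-\beta}$, and the second is $O(Q^{-6-\beta})$. Hence, for every stage $b$,

$$B_b\sim\sigma_bQ^{6-b},\qquad B_{b+3}=O(Q^{3-b}). \tag{9}$$

**Proposition 5** *Let $(i,j)$ and $(i',j+1)$ be active pairs. For large $Q$, the lines $f_{ij}=0$ and $f_{i',j+1}=0$ cross at a single point, which has $T>0$. At this point:*

*(a) every internal term is negative;*

*(b) an active term $f_k$ is positive if $k$ is smaller than the label of the crossing line with the same parity as $k$, and negative if $k$ is larger;*

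*(c) every nonnegative late term $f_{st}$ has $W_{st}=O(Q^{3j-4b-9})$.*

**Proof** The two lines are

$$\sigma_jY=c_{ij}-\mu T,\qquad -\sigma_jY=c_{i',j+1}-\mu'T,$$

with $\mu\sim a_i/|y_j|$ and $\mu'\sim a_{i'}/|y_{j+1}|$. Since $a_{i'}/a_i\le Q^4$, we have $\mu'=o(\mu)$. Put $P\equiv|y_jy_{j+1}|/2$. Adding the two equations gives $T\sim P/a_i$, and the second then gives $Y\sim y_{j+1}/2$.

For every $s<j$ it follows that $-y_sY+y_s^2/2=O(Q^{-5}P)$. So $\rho_s\sim(a_s/a_i)P$ for $b\le s\le b+2$, where the factor $a_s/a_i$ lies between $Q^{-4}$ and $Q^4$. For $t>j+1$ we have $\rho_t\sim y_t^2/2\ge Q^{15}P$. Therefore

$$\rho_s<\rho_b<\rho_{b+1}<\rho_{b+2}<\rho_t\qquad(b+3\le s<j,\quad t>j+1). \tag{10}$$

This proves (a).

Now let $(s,t)$ be active, with $t$ of the parity of $j$. If $t=j$, then $f_{st}$ has the sign of $\rho_s-\rho_i$, which is the sign of $s-i$. If $t\ne j$, then (10) shows that $f_{st}$ has the sign of $j-t$. In both cases this is the sign of $(3j-2i)-(3t-2s)$, since $|s-i|\le2$. The same argument applies to the parity of $j+1$, which proves (b).

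A late term $f_{st}$ with $t>j+1$ is negative, because $|Y|=o(c_{st})$. If $t\le j+1$, then (4) gives $W_{st}=O(\omega_{b+3}Q^{3j+3})$. Since $\omega_{b+3}=Q^{-4b-12}$, this proves (c). ∎

#### 3.1.3 Determination of the path

**Proposition 6** *If $Q$ is large enough and then $\epsilon$ is small enough, the term of each pair of $\mathcal S$ leads to the term of the next pair in the function (5). Consecutive pairs of $\mathcal S$ are disjoint.*

**Proof** By Proposition 3 and the limit above, it suffices to verify (2) for $\Phi_b$, at crossing points with $T>0$. There are three kinds of step.

*From label $k$ to label $k+1$, where $b+9\le k<3u-2b-5$.* Let $(i,j)$ have label $k$. The pair with label $k+1$ is $(i+1,j+1)$ or $(i-2,j-1)$. So the two pairs are disjoint and Proposition 5 applies to them. At their crossing point, the active terms with labels below $k$ are positive, and those with labels above $k+1$ are negative.

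Differentiate in the direction

$$\mathbf e=\left(1,\ -\sigma_j\omega_j/W_k\right). \tag{11}$$

By (6), $\partial f_k=0$ and

$$\partial f_{k+1}=\omega_{j(k+1)}+\omega_jW_{k+1}/W_k=\omega_{j(k+1)}+(1+o(1))Q\omega_j.$$

We compute $D$ from (7). Since $\partial f_k=0$, we may count $f_k$ among the positive terms. The resulting coefficient of $T$ is $-\sum_{k'>k}\omega_{j(k')}$.

The coefficient of $Y$ is $(1+o(1))\sigma_jW_k$, because all other contributions are $o(W_k)$:

- for smaller labels, this follows from $W_{k'}\sim Q^{k'-2b}$;
- for $B_b$, it follows from (9) and $k\ge b+9$;
- for the late terms, it follows from Proposition 5(c) and $k-2b\ge3j-4b-4$.

Thus, for every admissible choice,

$$D=-(1+o(1))\omega_j-\sum_{k'>k}\omega_{j(k')},\qquad D+\partial f_{k+1}=(1+o(1))Q\omega_j-\sum_{k'>k+1}\omega_{j(k')}.$$

The first quantity is negative. If $k'\ge k+2$, then $3j(k')\ge k'+2b\ge3j-2$, so $j(k')\ge j$. The last sum is therefore $O(\omega_j)$, and the second quantity is positive.

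*From $(b+1,u-1)$ to $(b,u)$.* These pairs are disjoint, with labels $k=3u-2b-5$ and $k+5$. The labels above $k$ are $k+1$, $k+2$, $k+3$ and $k+5$. By Proposition 5, the only negative active term at the crossing point is $f_{k+2}$, which belongs to $(b,u-1)$.

Use the form (8) and the direction (11), with $j=u-1$. By Proposition 5(c) and (9), the late terms and $B_{b+3}Y$ contribute $o(\omega_{u-1})$. Hence

$$D=-\partial f_{k+2}-\partial f_{k+5}+o(\omega_{u-1}),$$

where

$$\partial f_{k+2}=\omega_{u-1}\left(1-\frac{W_{k+2}}{W_k}\right),\qquad \partial f_{k+5}=\omega_u+\omega_{u-1}\frac{W_{k+5}}{W_k}.$$

By (4), both ratios equal $Q^2+O(Q^{-1})$. Also $\omega_u=o(\omega_{u-1})$. So $D\sim-\omega_{u-1}$ and $D+\partial f_{k+5}\sim Q^2\omega_{u-1}$, as required.

*From $(b,u)$ to the first pair $(\beta,\beta+3)$ of the next stage $\beta=b+3$.* Here $\beta+3\le u-2$, so the pairs are disjoint. In stage $b$ the second pair is late, and its line is $\sigma Y=c_{\beta,\beta+3}$, where $\sigma\equiv\sigma_{\beta+3}=-\sigma_\beta$.

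At the crossing point $Y=o(|y_u|)$. Hence $\rho_u\sim y_u^2/2$, and $-y_sY+y_s^2/2=o(y_u^2)$ for every $s<u$. The equation $\rho_b=\rho_u$ gives $a_bT\sim y_u^2/2$. So $T>0$, all other active terms are positive, and all internal terms are negative. Only the late terms and $B_\beta Y$ in (8) contribute to $D$.

By (6), a late term $f_{st}$ is nonnegative exactly when $\sigma_t=\sigma$ and $c_{st}\le c_{\beta,\beta+3}$. This requires $t=\beta+1$ or $t=\beta+3$. Moreover,

$$2c_{s,\beta+3}=|y_{\beta+3}|+\sigma y_s,\qquad \sigma y_{\beta+2}<\sigma y_\beta<\sigma y_{\beta+1}.$$

So, apart from $(\beta,\beta+3)$ itself, the only such pairs are $(\beta,\beta+1)$ and $(\beta+2,\beta+3)$.

Differentiate along $f_{bu}=0$ in the direction whose $Y$-component is $\sigma$. By (4) and (9),

$$D=\sigma B_\beta+W_{\beta,\beta+1}+W_{\beta+2,\beta+3}=-(1+o(1))Q^{6-\beta}+O(Q^{3-\beta})+O(Q^{5-\beta}).$$

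On the other hand, $\partial f_{\beta,\beta+3}=W_{\beta,\beta+3}\sim Q^{9-\beta}$. Thus (2) holds here too. ∎

This yields the main result.

**Proposition 7** *For every $n\ge9$ there are $n$ weighted residences with a forced chain $L_0,\dots,L_r$ such that $r\ge m-4n+8$. If $\Omega$ is a sufficiently large square centered at the origin, Algorithm 1 started on $L_0$ therefore searches at least $m-4n+8$ bisectors, under every selection rule.*

**Proof** The pairs of $\mathcal S$ are distinct. By Propositions 6 and 4, they give a forced chain for $u+2=n$ residences.

Stage $b$ contributes $3x$ pairs, where $x=n-6-b$. The values of $x$ are $n-6,n-9,\dots$, ending with 1, 2 or 3. Writing $3x=(x+1)+x+(x-1)$, we find

$$r+1\ge2+3+\dots+(n-5)=m-4n+9.$$

Proposition 2 gives the last claim. ∎

### 3.2 Equal weights

The next example has small integer data. All residences but one lie on two perpendicular lines. In this section, asymptotic notation refers to $n\to\infty$, with absolute constants.

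**Proposition 8** *For all sufficiently large $n$ there are $n$ residences of equal weight, with integer coordinates of absolute value at most $n^{10}$, that have a forced chain of $n^2/4-O(n)$ bisectors. From its first bisector, Algorithm 1 makes at least $n^2/4-O(n)$ searches under every selection rule, whenever $\Omega$ contains $K\equiv[0,n^2]\times[-1,1]$.*

**Proof** Let $N$ be odd with $|N-n/2|\le1$. Put $M\equiv n-3-N$ and $R\equiv n^5$. Take unit weights and the residences

$$\mathbf q_i=(2i-R,\ 0)\quad(0\le i<N),\qquad \mathbf r_j=\big(0,\ \sigma_j(R+Nj)\big)\quad(0\le j<M),$$

together with $(0,R^2)$, $(0,-R^2)$ and a point $\mathbf z$ chosen below. We shall have $\|\mathbf z\|\sim2n^9$. So, seen from any point of $K$, the residence $\mathbf z$ is farther than all $\mathbf q_i$ and $\mathbf r_j$, and nearer than $(0,\pm R^2)$.

Give the pair $(\mathbf q_i,\mathbf r_j)$ the label $k=2i+Nj$. Since $N$ is odd, the labels are distinct. Those of either parity form a progression of step 2, and every integer from $N$ to $NM-2$ is a label. The affine function (1) of this pair is

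$$h_k=(R-2i)X+\sigma_k(R+Nj)Y-k\left(R+\frac{Nj-2i}{2}\right).$$

On $K$ it equals $R(X+\sigma_kY-k)+O(n^4)$.

Let $N\le k\le NM-3$. The lines $h_k=0$ and $h_{k+1}=0$ cross at a point $\mathbf v_k$ within $O(1/n)$ of $(k+\frac12,-\frac12\sigma_k)$, hence inside $K$. At this point $h_{k'}>0$ for $k'<k$, and $h_{k'}<0$ for $k'>k+1$.

The bisector of $(0,\pm R^2)$ is the line $Y=0$, which misses $\mathbf v_k$. No other unlabelled bisector meets $K$. Indeed, the bisectors of two $\mathbf q_i$ have $X<0$, those of two $\mathbf r_j$ have $|Y|\ge N/2$, and the rest are excluded by the order of distances noted above. Thus exactly two bisectors pass through $\mathbf v_k$.

Differentiate along $h_k=0$ in the direction $(1,-\sigma_k\mu)$, where

$$\mu=\frac{R-2i}{R+Nj}=1-\frac kR+O\!\left(\frac{n^4}{R^2}\right).$$

Then $\partial h_{k'}=R(1-\sigma_k\sigma_{k'})+O(n^2)$. Apart from $|h_k|$ and $|h_{k+1}|$, the terms of $F$ fall into three classes.

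*The other labelled terms* have total derivative $2R(\nu_--\nu_+)+O(n^4)$ at $\mathbf v_k$. Here $\nu_-$ and $\nu_+$ count the labels of parity opposite to $k$ that lie below $k$ and above $k+1$, respectively. The difference $\nu_--\nu_+$ increases by 2 when $k$ does. Hence

$$\nu_--\nu_+=k-\kappa-\sigma_k\kappa',$$

where $\kappa$ and $\kappa'$ are $O(n^2)$ and do not depend on $k$.

*The pair* $(0,\pm R^2)$ gives the term $2R^2|Y|$. Its derivative at $\mathbf v_k$ is

$$2R^2\mu=2R^2-2Rk+O(n^4).$$

This cancels the term $2Rk$ of the first class.

*All remaining terms* are affine on $K$. Their total gradient is $\boldsymbol\gamma-(n-5)\mathbf z$, where $\boldsymbol\gamma$ does not depend on $\mathbf z$. We have $\|\boldsymbol\gamma\|=O(n^2R)$, because the contributions of the vectors $(0,\pm R^2)$ cancel. Choose an integer point $\mathbf z$ for which this gradient is within $O(n)$ of

$$\left(2R\kappa-2R^2,\ -2R\kappa'\right).$$

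Then $\|\mathbf z\|\sim2R^2/n=2n^9$, as promised. These terms have total derivative $2R\kappa-2R^2+2R\sigma_k\kappa'+O(n^4)$.

The three derivatives add up to $O(n^4)=o(R)$. The term $|h_{k+1}|$ has one-sided derivatives $\pm(2R+O(n^2))$ at $\mathbf v_k$. So $\mathbf v_k$ is the unique minimizer of $F$ on $h_k=0$.

The bisectors with labels $N,\dots,NM-2$ therefore form a forced chain. Since $NM-N=n^2/4-O(n)$, Proposition 2 completes the proof. ∎

When every search computes a weighted median of $\Theta(n^2)$ crossing points, Propositions 1 and 8 show that the worst-case running time of Algorithm 1 in a square is $\Theta(n^4)$.

### 3.3 Random starts

A standard remedy for long descent paths is to sample before descending, as in Aldous (1983). Assume that $\Omega$ meets every bisector.

**Algorithm 2**

**Step 1.** Draw $s\ge1$ bisectors independently and uniformly, and search each of them.

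**Step 2.** Continue Algorithm 1 from the best point found.

**Proposition 9** *Let $n\ge9$. Fix any selection rule. Let $E(n,s)$ be the worst-case expected number of searches of Algorithm 2, over all sets of $n$ weighted residences and all squares meeting every bisector. Then*

$$s+\max\left\{0,\ \frac m{s+1}-4n\right\}\ \le\ E(n,s)\ \le\ s+\frac m{s+1}+4.$$

*In particular, $E(n,s)\sim m/(s+1)$ when $s=o(n)$, and $\min_sE(n,s)=\Theta(n)$.*

**Proof** Order the bisectors by increasing minimum value of $F$ within $\Omega$, breaking ties arbitrarily. A bisector searched in Step 2 precedes all the samples. For the $t$-th bisector this has probability $(1-t/m)^s$, and these probabilities sum to at most $m/(s+1)$. Adding the samples and the four sides gives the upper bound.

For the lower bound, use the population of Proposition 7 in a large square. Let $1\le t\le r-1$. By Proposition 2, Step 2 searches $L_t$ whenever all the samples lie among $L_0,\dots,L_{t-1}$. The expected number of searches in Step 2 is therefore at least

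$$\sum_{t=1}^{r-1}\left(\frac tm\right)^s\ \ge\ \frac m{s+1}\left(1-\frac{4n}m\right)^{s+1}\ \ge\ \frac m{s+1}-4n.$$

Finally, $s=n$ gives $E(n,s)=O(n)$. The lower bound is at least $n$ when $s+1\le(n-1)/10$, and otherwise it is at least $s>(n-11)/10$. ∎

## 4 Concluding remarks

In the worst case, the descent along bisectors saves fewer than $4n$ of the $\binom n2$ searches made by complete enumeration, and no selection rule improves on this. One random start saves about half of the searches. A linear number of random starts reduces the expected total to $\Theta(n)$, and no sample size does better.

These bounds concern the method, and the location problem itself can be solved faster. Without the constraint $\Omega$, it is a least absolute deviations problem with two variables and $m$ terms, which prune-and-search solves in $O(m)$ time: see Zemel (1984). Our examples also leave intact the expectation that the descent is fast on ordinary data.

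The results apply beyond location. With equal weights, $F(\mathbf x)$ is the sum of absolute differences of the residuals $\|\mathbf p_i\|^2/2-\langle\mathbf p_i,\mathbf x\rangle$. Up to a factor, this is the dispersion of Jaeckel (1972) with Wilcoxon scores. Proposition 8 thus shows that the same descent can need quadratically many steps for rank regression with $n$ observations and only two regressors.

Two questions remain open. For equal weights, the largest fraction of bisectors that can be forced lies asymptotically between $1/2$ and $1$, and we have not determined it. Our proofs also rely on exact line searches, so they do not cover a descent that may change bisector before or after reaching the line minimum.
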